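# On Positive Margins and the Existence of the MLE in Hierarchical Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contingency table can have strictly positive sufficient margins and still have no Maximum Likelihood Estimate (MLE). We ask how high the order of the positive margins must be to exclude this. For a hierarchical model $\Delta$, let $\rho(\Delta)$ be the least $r$ such that positivity of all $r$-way margins guarantees existence, whatever the numbers of levels. We determine $\rho$ within an absolute constant factor for every hierarchical model: $(\delta+1)/10\le\rho\le\delta+1$, where $\delta$ is the degeneracy of the interaction graph. For the model of all two-factor interactions among $K$ variables, $\rho=\lceil K/2\rceil+1$. For the model of all $d$-factor interactions, $K-\rho$ is of order $K/d^2$, up to rounding. In particular, the largest dimension of a table that has all its proper margins positive, but no MLE under a $d$-factor model, is of order $d^2$. For binary tables it is at most $2d-1$.

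## 1 Introduction

The first check made on a sparse table, before a log-linear model is fitted, is to look for zeros in its margins. A zero in a sufficient margin rules out the MLE, but the converse fails. Haberman (1974) gave a $2^3$ table with two empty cells and positive two-way margins for which the model of no three-factor interaction has no MLE. Rinaldo (2006, Section 3.1) used the facets of the marginal cone to produce further tables of this kind, called pathological, in three and four dimensions.

Every pathological table has a zero in a margin of some order, if only in the table itself. This suggests a question that does not appear to have been studied: *up to what order must the margins be positive before the table is certain to have an MLE?*

Several known results bear on it. Positivity of the sufficient margins guarantees existence exactly for decomposable models (Haberman, 1974; Glonek et al., 1988). For general models, existence is characterized by the facial sets of the marginal cone (Eriksson et al., 2006; Rinaldo, 2006; Fienberg and Rinaldo, 2012). Large models are handled by embedding them in decomposable or reducible ones (Eriksson et al., 2006; Wang et al., 2019), which shows that margins of order treewidth plus one suffice. We know of no general lower bound beyond those implied by the size of the generators and the theorem of Glonek et al. For Gaussian graphical models, Ben-David (2014) bounded an analogous quantity between connectivity and degeneracy; see also Gross and Sullivant (2018). His lower bound relies on linear algebra over an unbounded sample space, and does not yield finite tables.

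Our main result is that the degeneracy of the interaction graph gives the answer, within a factor of ten, for every hierarchical model. The substantial half is the lower bound. It constructs pathological tables with positive margins of high order on any graph of large minimum degree, even a graph without short cycles. For the models containing all interactions of a given order we obtain sharper results. These rest on a connection with the complexity of Boolean functions and on a second construction, based on tournaments.

Section 2 defines the margin threshold and restates it in terms of non-negative functions. Section 3 treats arbitrary hierarchical models, and Section 4 the models of all $d$-factor interactions. The proofs are in Appendix A. Appendix B describes the earlier ideas on which they draw.

Our notation is as follows. The variables are indexed by $V=\{1,\dots,K\}$, and variable $v$ has a finite nonempty set of levels $\mathcal I_v$. The cells are the points $x\in\mathcal I=\prod_v\mathcal I_v$, and $x_B$ is the restriction of $x$ to $B\subseteq V$. A table is a function $\mathbf n:\mathcal I\to\mathbb N$. Its $B$-margin is *positive* if every assignment of levels to $B$ extends to a cell in $\operatorname{supp}(\mathbf n)$. This margin is called $r$-way if $|B|=r$, and proper if $B\ne V$.

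## 2 Hierarchical Models, Facial Sets and Positive Margins

A hierarchical model is given by a generating class $\Delta$ of subsets of $V$ whose union is $V$. Its log-linear subspace $\mathcal M_\Delta$ consists of the functions
$$f(x)=\sum_{S\in\Delta}f_S(x_S).\tag{1}$$
The *order* of $\Delta$ is the largest size of a generator. Sampling may be Poisson, multinomial, or product-multinomial with a fixed margin belonging to the model.

Call $f\in\mathcal M_\Delta$ a *witness* for $\mathbf n$ if $f\ge0$, $f\not\equiv0$, and $f$ vanishes on $\operatorname{supp}(\mathbf n)$. The zero sets of witnesses are the proper facial sets containing $\operatorname{supp}(\mathbf n)$. The standard existence criterion therefore reads as follows.

**Theorem 2.1** (Haberman, 1974, Theorem 2.3; Eriksson et al., 2006, Corollary 2; Rinaldo, 2006, Corollary 4.7). *The MLE exists if and only if $\mathbf n$ has no witness.*

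**Definition 2.2.** The *margin threshold* $\rho(\Delta)$ is the least $r\ge1$ such that, for every choice of finite level sets, every table whose $r$-way margins are all positive has an MLE under $\Delta$.

A positive table has no witness, so $\rho(\Delta)\le K$. Positivity of a margin implies positivity of its submargins. Hence, for $1\le r\le K$, we have $\rho(\Delta)>r$ if and only if, for some level sets, there is a nonzero $f\ge0$ in $\mathcal M_\Delta$ such that
$$\text{every assignment of levels to }r\text{ variables extends to a zero of }f.\tag{2}$$
Given such an $f$, the required table is the indicator of its zero set.

## 3 Margin Thresholds and the Interaction Graph

The *interaction graph* $G$ of $\Delta$ joins two variables when some generator contains both. Given an ordering of $V$, let $N_v$ be the set of neighbors of $v$ that come after $v$. The *degeneracy* $\delta$ of $G$ is the minimum over orderings of $\max_v|N_v|$. Equivalently, it is the largest minimum degree of a subgraph of $G$.

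We begin with two sufficient conditions, neither of which requires a triangulation of $G$.

**Theorem 3.1.** *Fix any ordering of $V$. The MLE exists in each of the following cases.*

*i. The $(\{v\}\cup N_v)$-margin is positive for every $v$.*

*ii. The model has order at most two, and the $(\{v\}\cup B)$-margin is positive for every $v$ and every $B\subseteq N_v$ with $|B|\le\lfloor|N_v|/2\rfloor+1$.*

Thus $\rho\le\delta+1$ always, and $\rho\le\lfloor\delta/2\rfloor+2$ for models of order two. The main result says that no model admits a substantially better bound.

**Theorem 3.2.** *For every hierarchical model $\Delta$,*
$$\frac{\delta+1}{10}\le\rho(\Delta)\le\delta+1 .$$

**Corollary 3.3.** *Margins of some fixed order guarantee existence throughout a class of hierarchical models if and only if their interaction graphs have bounded degeneracy. Two models with the same interaction graph have thresholds within a factor of ten of each other.*

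The witness behind the lower bound counts violated edge constraints and subtracts the least possible count. Each level of a variable encodes a plan for the whole cell. The plan names $r$ exceptional variables, the levels it accepts there, and the edges to be violated. Every assignment to $r$ variables is accepted by some plan, and the density of the graph makes departures from a single plan costly.

### 3.1 Examples

**a)** *Cycles.* By Theorem 3.1(i), a cycle model has an MLE if the edge margins are positive and a single margin of three consecutive variables is positive. Hence a pathological table for the 4-cycle, such as those in Rinaldo (2006, Section 3.1), has a zero in each of its four three-way margins.

The threshold of the 4-cycle is exactly 3. Take binary variables, and let $f+1$ count the failures among
$$x_1=x_2,\qquad x_2=x_3,\qquad x_3=x_4,\qquad x_4\ne x_1 .$$
Then $f\ge0$, and its zeros are $0000,0001,0011,0111$ and their complements. These satisfy (2) with $r=2$.

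**b)** *Lattices.* For the nearest-neighbor model on a square or cubic grid with sides at least two, the lexicographic ordering has $|N_v|\le3$. Theorem 3.1(ii) and Example a) give $\rho=3$ at every size, although the treewidth is unbounded.

**c)** *Planar graphs.* These have $\delta\le5$. Positive four-way margins therefore guarantee existence for every model of order two with a planar interaction graph.

## 4 Models with All Interactions of a Given Order

Let $\Delta_{K,d}$ consist of all $d$-element subsets of $V$, where $2\le d\le K$. Its interaction graph is complete, so Theorem 3.2 says only that the threshold is of order $K$. For $d=2$ we can compute it.

**Theorem 4.1.** *For every $K\ge2$, $\rho(\Delta_{K,2})=\lceil K/2\rceil+1$. The lower bound is attained by binary tables.*

For larger $d$ the informative quantity is $K-\rho$, the number of variables that can safely be summed out. The next condition involves a number of margins that does not depend on $K$.

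**Proposition 4.2.** *Let $\Delta$ have order at most $d$, and let $T_1,\dots,T_b$ be disjoint subsets of $V$ with $b>d^2$. If the $(V\setminus T_j)$-margin is positive for each $j$, then the MLE exists.*

The quadratic dependence on $d$ cannot be removed, even when all margins of the relevant order are positive.

**Theorem 4.3.** *For $2\le d\le K$,*
$$\left\lfloor\frac{K}{d^2+1}\right\rfloor\le K-\rho(\Delta_{K,d})<\frac{48K}{(d-1)^2}.$$

In Haberman's table every proper margin is positive, so no marginal check detects the problem. Theorem 4.3 shows that such tables exist for $\Delta_{K,d}$ whenever $d\le K\le(d-1)^2/48$, and never when $K>d^2$. The largest ones necessarily have many levels.

**Proposition 4.4.** *Suppose that each variable has at most $q$ levels and that $K\ge qd$. If all proper margins are positive, then the MLE under $\Delta_{K,d}$ exists. For $q=2$ and $d$ a power of two, the conclusion fails at $K=2d-1$.*

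**Remark.** In the binary example the empty cells form a Hamming code. Haberman's table is the case $d=2$.

## 5 Conclusions

Positive margins do guarantee a maximum likelihood estimate, provided that their order is high enough. For every hierarchical model, the order required is the degeneracy of the interaction graph up to an absolute constant. It can be far smaller than the treewidth, and it can be arbitrarily large for models of order two with no triangles. For the models of all $d$-factor interactions, a fraction of order $d^{-2}$ of the variables can be summed out, and no more.

The constants 10 and 48 have not been optimized. The tables constructed for Theorems 3.2 and 4.3 have very many levels. Our sufficient conditions hold for all level sets, but we do not determine the general threshold when the number of levels is fixed. Theorem 4.1 shows that restricting the levels sometimes changes nothing, while Proposition 4.4 shows that it sometimes matters.

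## 6 Appendix A

**Proof of Theorem 3.1.** Suppose that $f$ is a witness. Since $\mathbf n\ne0$, the function $f$ has a zero and so is not constant. Let $v$ be the first variable on which it depends. In each summand of (1), fix the earlier variables at one common assignment of levels. This does not change $f$.

Choose levels $a,a'\in\mathcal I_v$ for which
$$D=f(a,\cdot)-f(a',\cdot)$$
is not identically zero. Only generators containing $v$ contribute to $D$, so $D$ is a function of $x_{N_v}$.

Let $B\subseteq N_v$, and suppose that the $(\{v\}\cup B)$-margin is positive. For any $x_B$, both $(a,x_B)$ and $(a',x_B)$ extend to zeros of $f$. As $f\ge0$,
$$\text{every }x_B\text{ has an extension with }D\le0\text{ and an extension with }D\ge0.\tag{3}$$

*i.* Taking $B=N_v$ in (3) gives $D\equiv0$, a contradiction.

*ii.* Here $D=c+\sum_{u\in N_v}h_u(x_u)$. Put $w_u=\max h_u-\min h_u$. If all the $w_u$ vanish, then (3) with $B=\emptyset$ gives $D\equiv0$. Otherwise, let $B$ index the $\lfloor|N_v|/2\rfloor+1$ largest $w_u$, so that $\sum_Bw_u>\sum_{N_v\setminus B}w_u$.

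Apply (3) first to an $x_B$ maximizing each $h_u$, $u\in B$, and then to one minimizing each. This gives
$$c+\sum_B\max h_u+\sum_{N_v\setminus B}\min h_u\;\le\;0\;\le\;c+\sum_B\min h_u+\sum_{N_v\setminus B}\max h_u .$$
Hence $\sum_Bw_u\le\sum_{N_v\setminus B}w_u$, a contradiction. ■

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1(i). Put $r=\lfloor\delta/10\rfloor$. Since $r+1\ge(\delta+1)/10$, it suffices to show that $\rho>r$, and we may assume $r\ge1$. Set
$$k=5r,\qquad m=\binom r2 .$$

*Step 1: a minimal dense subgraph.* Let $e(U)$ be the number of edges of $G$ inside $U$, and define the increasing function
$$\phi(t)=\begin{cases}t^2/2,&0\le t\le k,\\ kt-k^2/2,&t\ge k.\end{cases}$$
Some subgraph has minimum degree at least $2k$, and its vertex set $U$ satisfies $e(U)\ge k|U|>\phi(|U|)$. Let $W$ be minimal under inclusion subject to $e(W)>\phi(|W|)$. Since $e(W)\le|W|^2/2$, we have $|W|>k$. Therefore
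$$e(W)>k|W|-k^2/2,\qquad e(U)\le\phi(|U|)\quad\text{for all }U\subsetneq W.\tag{4}$$
Taking $U=W\setminus\{v\}$ shows that every $v\in W$ has more than $k$ neighbors in $W$. Until Step 5 we work in the induced graph $(W,E)$.

*Step 2: words and bad edges.* Define a set of positions
$$\Lambda=\{0\}\cup\big(W\times\{1,\dots,4r\}\times\{1,2\}\big).$$
Let $\mathcal H$ be the set of pairs $(R,F)$ with $R\subseteq W$, $|R|=r$ and $F\subseteq E$. Take the alphabet $\Sigma=\Lambda\times\mathcal H$, with projections $\alpha:\Sigma\to\Lambda$ and $\eta:\Sigma\to\mathcal H$. A *word* is an element of the finite set $\Omega=\Sigma^\Lambda$. We write $a[p]$ for the letter of $a$ at position $p$.

For a word $a$, put $(R_a,F_a)=\eta(a[0])$. The set of words that $a$ accepts at the vertex $v$ is
$$A_a(v)=\begin{cases}\{a\},&v\notin R_a,\\[2pt] \big\{b\in\Omega:\ b[\alpha(a[v,j,1])]=a[v,j,2]\text{ for }1\le j\le4r\big\},&v\in R_a.\end{cases}$$
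Thus, at each vertex of $R_a$, the word $a$ prescribes the letters in $4r$ positions of its choice, with repetitions allowed.

Suppose that $a$ is placed at $u$ and $b$ at $v$, where $uv\in E$. We say that $a$ *clears* the edge if $uv\notin F_a$ and $b\in A_a(v)$. The edge is *bad* if neither of its two words clears it. For $x\in\Omega^W$, let $\beta(x)$ be the number of bad edges. This is a sum of functions of pairs of adjacent variables.

Call a word $a$ *admissible* if it satisfies the following two conditions.

- (A1) $|F_a|=m$, and each vertex meets at most $r$ edges of $F_a$.
- (A2) Each edge $uv\in F_a$ is bad whenever the words at $u$ and $v$ belong to $A_a(u)$ and $A_a(v)$, respectively.

The levels of the variable $v\in W$ will be
$$\mathcal I_v=\{a\in\Omega:\ a\text{ is admissible and }v\notin R_a\}.$$

*Step 3: extension.* We claim that, for every $r$-set $R\subseteq W$ and every $y\in\Omega^R$, there is an admissible word $a$ with $R_a=R$ such that placing $y$ on $R$ and $a$ elsewhere produces exactly $m$ bad edges.

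First, badness can be certified by a few letters. Suppose that $b$ at $u$ fails to clear $uv$, with $b'$ at $v$. There are three possibilities.

- If $uv\in F_b$, position $0$ of $b$ certifies the failure.
- If $v\notin R_b$ and $b'\ne b$, it is certified by position $0$ of $b$ and, in both words, one position where they differ.
- If $v\in R_b$ and the $j$th test fails, it is certified by positions $0$, $(v,j,1)$, $(v,j,2)$ of $b$ and the tested position of $b'$.

In each case the failure persists for all pairs of words with the same letters in these positions. Applying this at both ends, a bad edge is certified by at most four positions in each word.

Let $F'$ be the set of edges inside $R$ that are bad under $y$. It has at most $m$ edges and maximum degree at most $r-1$. We can therefore mark at most $4r$ positions of each $y_v$ so that all edges of $F'$ remain bad as long as the marked letters are retained.

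Next, $W\setminus R$ contains a set of $m$ edges with maximum degree at most $r$. Indeed, take a maximal edge set inside $W\setminus R$ with this degree bound. If it had fewer than $m$ edges, fewer than $r$ vertices would have degree $r$ in it. Every vertex of $W\setminus R$ has more than $4r$ neighbors in $W\setminus R$, so an unused edge would join two vertices of degree less than $r$. This contradicts maximality. Let $F''$ consist of $m-|F'|$ of these edges.

Choose $a$ with $R_a=R$ and $F_a=F'\cup F''$, whose tests at each $v\in R$ prescribe the marked letters of $y_v$. Fill any unused tests with letters of $y_v$ at arbitrary positions. Then $y_v\in A_a(v)$, and (A1) holds. Condition (A2) holds on $F'$ because of the certificates. It holds on $F''$ because both ends must then carry $a$, which clears no edge of $F_a$. So $a$ is admissible.

Now place $y$ on $R$ and $a$ elsewhere. The edges of $F_a$ are bad. No other edge inside $R$ is bad, by the definition of $F'$. Every remaining edge has an end outside $R$, where $a$ clears it. This proves the claim.

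Applying the claim to each $r$-set avoiding $v$ also gives
$$|\mathcal I_v|\ge\binom{|W|-1}{r}\ge|W|-1.\tag{5}$$

*Step 4: every cell has at least $m$ bad edges.* Let $x\in\prod_{v\in W}\mathcal I_v$. For each word $a$ occurring in $x$, put
$$C_a=\{v:x_v=a\},\qquad t_a=|C_a|,\qquad W_a=\{v:x_v\in A_a(v)\}.$$
By the definition of the levels, $C_a\cap R_a=\emptyset$. Hence $C_a\subseteq W_a\subseteq C_a\cup R_a$. By (A2), every edge of $F_a$ inside $W_a$ is bad. In particular, $\beta(x)\ge m$ if $W_a=W$ for some $a$.

Assume now that every $W_a$ is a proper subset of $W$. We show that then $\beta(x)>m$.

*Case 1: $t_a>|W|-2r$ for some $a$.* Let $U=W\setminus W_a$, which is nonempty. Each $v\in U$ has more than $3r$ neighbors $u\in C_a$. The word $a$ at $u$ does not clear $uv$, since $v\notin W_a$. The word $b=x_v$ differs from $a$, so it can clear $uv$ only if $u\in R_b$. Thus more than $2r$ bad edges join $v$ to $C_a$.

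By (A1), at least $m-r|U|$ edges of $F_a$ lie inside $W_a$. They are bad and distinct from the edges just counted. Therefore
$$\beta(x)\ge m-r|U|+2r|U|>m.$$

*Case 2: $t_a\le|W|-2r$ for every $a$.* Let $c_a$ be the number of edges cleared by an occurrence of $a$. Each such edge has one end in $C_a$ and the other in $W_a$. Using (4) for the second bound,
$$c_a\le t_a^2/2+rt_a,\qquad c_a\le e(W_a)\le\phi(t_a+r).$$
Apply the first bound when $t_a\le4r$ and the second when $t_a\ge4r$. They give $kt_a-c_a\ge\chi(t_a)$, where
$$\chi(t)=\begin{cases}4rt-t^2/2,&0\le t\le3r,\\ 15r^2/2,&t\ge3r.\end{cases}$$
Since $\sum_at_a=|W|$, it follows from (4) that
$$\beta(x)\ge e(W)-\sum_ac_a>\sum_a\chi(t_a)-\frac{25r^2}{2}.$$

The function $\chi$ is concave, with $\chi(0)=0$. The vector $(t_a)$ is majorized by $(|W|-2r,\,2r,\,0,\dots,0)$, and $|W|-2r>3r$. Hence
$$\sum_a\chi(t_a)\ge\chi(|W|-2r)+\chi(2r)=\frac{15r^2}{2}+6r^2 .$$
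We conclude that $\beta(x)>r^2>m$.

*Step 5: the witness.* Give each variable outside $W$ two levels, and put $f(x)=\beta(x_W)-m$. Every edge lies in a generator, so $f\in\mathcal M_\Delta$. By Step 4, $f\ge0$.

By (5), there is a cell in which no word occurs more than twice. For this cell $|W_a|\le r+2<|W|$ for every $a$, so Step 4 gives $f>0$ there.

Finally, take any assignment to $r$ variables, and enlarge its part inside $W$ to an assignment on an $r$-set $R\subseteq W$. The word supplied by Step 3 belongs to $\mathcal I_v$ for every $v\in W\setminus R$, so the assignment extends to a zero of $f$. Thus (2) holds and $\rho>r$. ■

**Proof of Theorem 4.1.** Theorem 3.1(ii) gives $\rho\le\lfloor(K-1)/2\rfloor+2=\lceil K/2\rceil+1$.

For the converse, take $x\in\{0,1\}^K$, write $|x|=\sum_vx_v$, and set
$$f(x)=\big(|x|-\lfloor K/2\rfloor\big)\big(|x|-\lceil K/2\rceil\big).$$
This function belongs to the model, is non-negative, and is positive at $x=0$. Suppose that $\lceil K/2\rceil$ coordinates are fixed, $j$ of them equal to one. The others can make $|x|$ any integer between $j$ and $j+\lfloor K/2\rfloor$. This range contains $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$, so (2) holds with $r=\lceil K/2\rceil$. ■

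**Proof of Proposition 4.2.** Let $f$ be a witness, scaled so that its maximum is $f(x^*)=1$. For each $j$, there is a zero $x^{(j)}$ of $f$ that agrees with $x^*$ outside $T_j$.

Starting from $x^*$, replace the coordinates in $T_j$ by those of $x^{(j)}$ with probability $t$, independently over $j$. Let $P(t)$ be the expected value of $f$ at the resulting cell. Each generator meets at most $d$ of the sets $T_j$, so $P$ is a polynomial of degree at most $d$. It maps $[0,1]$ into $[0,1]$.

A single replacement gives $f=0$. Hence $P(t)=(1-t)^b+O(t^2)$ and $P'(0)=-b$. By Markov's inequality, a polynomial of degree at most $d$ mapping $[0,1]$ into itself satisfies $|P'|\le d^2$ on that interval. Thus $b\le d^2$, a contradiction. ■

**Proof of Theorem 4.3.** The left inequality is trivial when $K\le d^2$. Otherwise it follows from Proposition 4.2, applied to $d^2+1$ disjoint sets of size $\lfloor K/(d^2+1)\rfloor$.

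For the right inequality, put
$$h=\left\lfloor\frac{d+2}{4}\right\rfloor,\qquad\lambda=\frac K{h^2},\qquad s=\lceil3\lambda\rceil .$$
Since $h\ge(d-1)/4$, we have $s-1<3\lambda\le48K/(d-1)^2$. It therefore suffices to prove that $\rho>K-s$, and we may assume $s<K$.

*Step 1: a polynomial concentrated near zero.* Define the Fejér polynomial $\Phi$ by
$$\Phi(\sin^2\theta)=\left(\frac{\sin h\theta}{h\sin\theta}\right)^2=\frac1{h^2}\sum_{j,l=1}^h\cos\big(2(j-l)\theta\big).$$
It has degree $h-1$ and rational coefficients. The first expression gives $0\le\Phi(u)\le1/(h^2u)$ for $0<u\le1$. The second gives $\Phi(u)\ge1-h^2u/3$ on $[0,1]$, because $\cos2j\theta\ge1-2j^2\sin^2\theta$ and $\sum_{j,l}(j-l)^2=h^2(h^2-1)/6$.

Put $Q(t)=\Phi(t/K)^2$, a polynomial of degree $2h-2$. Then
$$0\le Q(t)\le\frac{\lambda^2}{t^2}\quad(0<t\le K),\qquad \sum_{t=0}^{s-1}Q(t)\ge\int_0^{3\lambda}\Big(1-\frac t{3\lambda}\Big)^2dt=\lambda.\tag{6}$$
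Choose a positive integer $M$ for which $MQ$ has integer coefficients, and let $p$ be the positive integer $M\sum_{t=0}^{s-1}Q(t)$.

*Step 2: the levels and the function.* Take a tournament on a finite set $Y$ in which every set of at most $K$ elements is beaten by a common element (Erdős, 1963). One exists because a random tournament fails this condition with probability at most $\binom{|Y|}{K}(1-2^{-K})^{|Y|-K}$, which tends to zero as $|Y|$ grows.

A level of variable $v$ is a triple
$$x_v=(y_v,\xi_v,\tau_v)\in Y\times\{-Kp,\dots,Kp\}\times\{0,\dots,p\}.$$
Each cell defines a tournament on $V$, in which $u$ beats $v$ if $y_u$ beats $y_v$, or if $y_u=y_v$ and $u<v$. Let $\ell_v$ be the number of variables that beat $v$, and set
$$g(x)=\sum_{v\in V}\big(\xi_v\,MQ(\ell_v)+\tau_v\big),\qquad f=g^2 .$$

The count $\ell_v$ is a sum of functions of pairs $(x_u,x_v)$. So $g$ is a sum of functions of at most $2h-1$ variables, and $f$ is a sum of functions of at most $4h-2\le d$ variables. Thus $f$ is a non-negative element of $\mathcal M_{\Delta_{K,d}}$. It is positive when all $\xi_v=0$ and all $\tau_v=1$.

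*Step 3: any $s$ variables can make $g$ vanish.* Let $|T|=s$, and fix the levels outside $T$. Give all $v\in T$ the same value $y_v$, chosen to beat every $y_u$ with $u\notin T$. The counts $\ell_v$ for $v\in T$ are then $0,1,\dots,s-1$.

Each variable outside $T$ loses to all of $T$. In the tournament on $V\setminus T$, any $j+1$ variables have at least $\binom{j+1}2$ losses in total. The $(j+1)$th smallest number of losses in that tournament is therefore at least $\lceil j/2\rceil$. By (6),
$$\sum_{v\notin T}Q(\ell_v)\le\lambda^2\Big(\frac1{s^2}+2\sum_{i\ge1}\frac1{(s+i)^2}\Big)<\frac{3\lambda^2}{s}\le\lambda\le\frac pM .$$
By integrality, $\sum_{v\notin T}MQ(\ell_v)\le p-1$. The terms of $g$ indexed by $v\notin T$ thus sum to an integer $g_0$ with
$$|g_0|\le Kp(p-1)+(K-1)p .$$

Choose $\tau\in\{0,\dots,p-1\}$ such that $g_0+\tau=-zp$ for an integer $z$. The last bound gives $|z|\le Kp$. Set $\tau_v=\tau$ for one $v\in T$ and $\tau_v=0$ for the rest of $T$, and set $\xi_v=z$ throughout $T$. Then $g=g_0+\tau+zp=0$. Hence (2) holds with $r=K-s$. ■

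**Proof of Proposition 4.4.** Let $f$ be a witness. Use the $L^2$ norm of the uniform distribution on $\mathcal I$, and let $\mathbb E_v$ denote averaging over variable $v$.

Every line of cells in direction $v$ has at most $q$ cells and contains a zero of $f$. The Cauchy–Schwarz inequality gives $(\mathbb E_vf)^2\le(1-1/q)\,\mathbb E_vf^2$, and so $\|f-\mathbb E_vf\|^2\ge\|f\|^2/q$.

Write $f=\sum_{|S|\le d}f^S$ for the orthogonal decomposition of $f$ into interaction terms. The constant term $f^\emptyset$ is positive, so
$$\frac Kq\|f\|^2\le\sum_v\|f-\mathbb E_vf\|^2=\sum_S|S|\,\|f^S\|^2<d\,\|f\|^2 .$$
Thus $K<qd$, which proves the first assertion.

For the second, let $d=2^{j-1}$, and index $K=2d-1$ binary variables by the nonzero vectors $v\in\mathbb F_2^j$. Put
$$f(x)=\mathbf 1\Big\{\sum_vx_vv=0\Big\}=2^{-j}\sum_{w\in\mathbb F_2^j}\ \prod_{v:\,v\cdot w=1}(-1)^{x_v}.$$
Each product involves $0$ or $d$ variables, so $f$ belongs to the model, and $f(0)=1$. No two cells in the support of $f$ differ in exactly one coordinate. Hence (2) holds with $r=K-1$. ■

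## 7 Appendix B

Connections with earlier arguments.

- **Theorem 3.1.** Part (i) is the discrete counterpart of the degeneracy bound for Gaussian models (Ben-David, 2014; Gross and Sullivant, 2018). It can also be deduced by iterating the inner approximation of Wang et al. (2019, Section 3.1), with vertex neighborhoods as separators, and we claim little novelty for it. The direct proof has the advantage of yielding part (ii).

- **Theorem 3.2.** Passing to a minimal dense subgraph is the device used by Mader (1972) to find highly connected subgraphs. Certifying that two long words differ by a single position and letter is the idea behind the color reduction of Cole and Vishkin (1986). Here it allows one level to describe $r$ other levels while the level sets stay finite.

- **Theorem 4.1 and Example a).** The witnesses are a clique inequality and a cycle inequality, both classical for correlation and cut polytopes (Deza and Laurent, 1997).

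- **Proposition 4.2.** The proof adapts the block sensitivity argument of Nisan and Szegedy (1994). Kothari et al. (2026, Lemma 2) apply that argument at a point of maximum absolute value, as we do.

- **Theorem 4.3.** Kothari et al. (2026, Remark 1) show that their lemma is nearly tight by summing sharply peaked polynomials. Their example concerns sign changes along blocks that may depend on the point. A witness for (2) needs exact zeros along every block of a given size, which the tournament and the integer corrections provide. The use of a vertex that beats all others is related to the sink function of Chattopadhyay et al. (2020).
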